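# Estimation of all local Hölder exponents of a multivariate process observed in unknown coordinates

Claude

*Autonomous unpublished manuscript*

Running head: Hölder exponents in unknown coordinates

**Abstract:** We observe $X_t=\Phi(Y_t)$ continuously over $[0,T]$, where $\Phi$ is an unknown bi-Lipschitz map of $\mathbb R^d$ with smoothness $\sigma\ge1$. The process $Y$ is stationary, locally nondeterministic and geometrically $\beta$-mixing, and its components have local Hölder exponents $0<\gamma_1\le\dots\le\gamma_d<1$ in the $L^1$ sense. Let $\kappa$ be the first index at which the partial sums of the exponents reach $1$ ($\kappa=d$ if there is none). If $\gamma_j\le\sigma\gamma_\kappa$, an arbitrarily short piece of path determines $\gamma_j$ almost surely, and this threshold is sharp. The other exponents are recovered exactly, with probability tending to one, if $\sum_i\gamma_i<2$. If $\sum_i\gamma_i\ge2$, their local minimax rate is $1/\ln T$. The least favourable processes have jumps, but in a smaller range of exponents the bound $1/\ln T$ also holds for continuous Gaussian $Y$. When $\sum_i\gamma_i>1$ and no partial sum equals $1$, we also find the pointwise minimax rate for the marginal density and attain it with a plug-in bandwidth.

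**MSC 2020:** 62G05, 62G20, 62M09, 60G17

**Keywords:** Hölder exponent, nonlinear mixing, occupation measure, minimax rate, continuous time.

## 1 Introduction

The regularity of a real Gaussian process is classically estimated from its increments, see Istas and Lang (1997) and Kent and Wood (1997). Chan and Wood (2004) allow an unknown transformation of a real Gaussian process, while Han and Schied (2021) and Cont and Das (2026) study model-free estimators of a single roughness index. A multivariate process has several exponents. Abry and Didier (2018) estimate all of them for operator fractional Brownian motion, where the sources are Gaussian and the mixing is linear. Nonlinear mixtures can be inverted under independence assumptions on the sources (Schell and Oberhauser, 2023).

Our starting point is Blanke (2004), who treats general multivariate mixing processes. Her motivation is density estimation in continuous time, where the known rates involve the sum $\gamma_0=\gamma_1+\dots+\gamma_d$ of all the exponents. Her estimator gives the smallest exponent, and she suggests applying it to each component. This requires coordinates that separate the exponents: after a generic rotation, every component has exponent $\gamma_1$. We ask what a sample path says about $\gamma_2,\dots,\gamma_d$ when the right coordinates are unknown and curved, without assuming Gaussian or independent sources.

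The observation is
$$X_t=\Phi(Y_t),\qquad 0\le t\le T,$$
where $Y$ has exponents $\gamma=(\gamma_1\le\dots\le\gamma_d)\in(0,1)^d$ and $\Phi$ is bi-Lipschitz with smoothness $\sigma\geq 1$. Let $\Sigma$ be the piecewise linear function on $[0,d]$ with $\Sigma(0)=0$ and $\Sigma(j)=\gamma_1+\dots+\gamma_j$, and set
$$\gamma_0=\Sigma(d),\qquad D=\max\{p\le d:\Sigma(p)\le1\},\qquad \kappa=\lceil D\rceil .$$
Thus $\Sigma(\kappa-1)<1$. If $\gamma_0\ge1$, then $\Sigma(\kappa)\ge1$ and
$$D=\kappa-1+\frac{1-\Sigma(\kappa-1)}{\gamma_\kappa}.\tag{1.1}$$
Under the moment, nondeterminism and mixing assumptions of Section 2, we prove that there are three regimes.

| Condition | Estimation of $\gamma_j$ |
|---|---|
| $\gamma_j\le\sigma\gamma_\kappa$ | almost surely exact, from an arbitrarily short path |
| $\gamma_j>\sigma\gamma_\kappa$, $\gamma_0<2$ | exact with probability $1-O(e^{-c\sqrt T})$, but not almost surely for any fixed $T$ |
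| $\gamma_j>\sigma\gamma_\kappa$, $\gamma_0\ge2$ | minimax rate $1/\ln T$ |

The negative statements are minimax statements over exponents arbitrarily close to $\gamma$, in a class which allows jumps and has a sufficiently large constant. Theorem 3.4 extends the last one to continuous Gaussian sources in a smaller range.

A Taylor expansion of $\Phi$ at the size $\delta^{\gamma_1}$ of an increment would suggest the threshold $\sigma\gamma_1$. The true threshold is $\sigma\gamma_\kappa$ because the first $\kappa-1$ components keep returning near their earlier values, so that one can work in balls of radius $\delta^{\gamma_\kappa}$. The second threshold, $\gamma_0=2$, governs whether distant pieces of the path meet.

Several tools are borrowed. The function $\Sigma$ corresponds to the singular value function of Falconer (1988), and $D$ is the known dimension of the range in the Gaussian case (Xiao, 1995). Two-scale covering numbers serve as bi-Lipschitz invariants in Fraser and Yu (2018), and our plates are related to the flatness numbers of Jones (1990). The estimators for long paths build on intersection local times (Geman et al., 1984) and correlation sums (Grassberger and Procaccia, 1983). The lower bounds draw on Whitney (1935) and Assouad (1983), whose constructions show that time can be a smooth function of position along a rough curve.

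Section 2 gives the assumptions and two limit theorems. Section 3 contains the estimators and the lower bounds. Section 4 discusses sampling and density estimation, and all proofs are in Section 5.

## 2 Preliminary results

Let $\|\cdot\|$ be the supremum norm, and put
$$\omega(u,\varepsilon)=\prod_{i=1}^d\min(1,\varepsilon u^{-\gamma_i}).$$
The process $Y$ is measurable and strictly stationary, and $\mathcal F_t$ is generated by $(Y_s,s\le t)$. For a constant $M\ge1$, we assume the following.

**(A1)** $E\|Y_0\|\le M$, and $E|Y^{(i)}_u-Y^{(i)}_0|\le Mu^{\gamma_i}$ for all $i$ and $0<u\le1$.

**(A2)** $P(\|Y_u-y\|\le\varepsilon\mid\mathcal F_0)\le M\omega(u,\varepsilon)$ a.s., for all $y\in\mathbb R^d$, $\varepsilon>0$ and $0<u\le1$.

**(A3)** The $\beta$-mixing coefficients of $Y$ satisfy $\beta(u)\le Me^{-u/M}$.

**(A4)** $M^{-1}\|y-y'\|\le\|\Phi(y)-\Phi(y')\|\le M\|y-y'\|$. With $\bar\sigma=\lceil\sigma\rceil-1$, the derivatives of $\Phi$ of orders $1,\dots,\bar\sigma$ are bounded by $M$, and those of order $\bar\sigma$ are $(\sigma-\bar\sigma)$-Hölder with constant $M$.

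We denote by $\mathcal P(\gamma,\sigma,M)$ the resulting class of laws of $X$.

**Remarks:**

- Condition (A1) is a first-moment, componentwise version of the regularity condition in Blanke (2004).
- Condition (A2) is a form of local nondeterminism (Berman, 1973). It implies the bound $f_{(Y_0,Y_u)}\le Cu^{-\gamma_0}$ used by Blanke and Bosq (2000).
- For $\sigma=1$, condition (A4) only says that $\Phi$ is bi-Lipschitz.

**Example 2.1:** Let $L^{(i)}$ be independent symmetric $\alpha_i$-stable Lévy processes, $1<\alpha_i\le2$, and
$$Y^{(i)}_t=\int_{t-1}^t(t-v)^{\gamma_i-1/\alpha_i}\,(1-t+v)\,dL^{(i)}_v .$$
An increment over a lag $u$ has scale $O(u^{\gamma_i})$. The part of $Y^{(i)}_u$ coming from $v\in(0,u]$ is independent of the past and has scale at least $cu^{\gamma_i}$. As $Y$ is $1$-dependent, (A1)–(A3) hold. They are preserved, with a larger $M$, on adding an independent stationary process satisfying (A1) and (A3). This gives examples with dependent components.

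Our first statistics use the occupation measure
$$\mu^X_m(A)=2^m\int_0^{2^{-m}}\mathbf 1_A(X_t)\,dt .$$
For $a>0$, let $N_m(a)$ be the least number of balls of radius $2^{-am}$, with rational centres, whose union has $\mu^X_m$-measure at least $1/2$.

We also cover by curved plates. For $1\le q<d$, let $\mathcal Q_{m,q}$ be the set of polynomial maps $Q:\mathbb R^q\to\mathbb R^d$ of degree at most $1/\gamma_\kappa$, with rational coefficients bounded by $m$, such that
$$m^{-1}\|z-z'\|\le\|Q(z)-Q(z')\|\le m\|z-z'\|\quad\text{on the cube }[-2^{-m\gamma_\kappa},2^{-m\gamma_\kappa}]^q .$$
A *plate of thickness* $\eta$ is the closed $\eta$-neighbourhood of the image of this cube under some $Q\in\mathcal Q_{m,q}$. Define $N_{m,q}(a)$ like $N_m(a)$, with plates of thickness $2^{-am}$ in place of balls.

**Theorem 2.1** *Assume (A1), (A2) and (A4). The following hold almost surely.*

*(a) For all $a>0$,*
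$$\lim_{m\to\infty}m^{-1}\log_2N_m(a)=\nu(a):=\max_{0\le p\le D}\{pa-\Sigma(p)\}.$$

*(b) For all $j>\kappa$ and all rational $a\in(\gamma_\kappa,1)$,*
$$\limsup_{m\to\infty}m^{-1}\log_2N_{m,j-1}(a)\ \begin{cases}\le\nu(\gamma_\kappa)&\text{if }a<\min(\gamma_j,\sigma\gamma_\kappa),\\ >\nu(\gamma_\kappa)&\text{if }a>\gamma_j.\end{cases}$$

The second statistic compares two paths $X,X'$ indexed by $[0,1]$. Write $|\cdot|$ for Lebesgue measure and put
$$R_m=\{(s,t)\in[0,1]^2:\|X_s-X'_t\|\le2^{-m}\},\qquad S_m(b)=\sum_{I,J}|R_m\cap(I\times J)|^2,$$
where $I$ and $J$ run over the dyadic intervals of length $2^{-\lceil bm\rceil}$. We say that the paths *meet* if $\limsup_m2^{md}|R_m|>0$.

**Theorem 2.2** *Assume (A1), (A2), (A4) and $\gamma_0<2$. Two independent copies of $(X_t)_{0\le t\le1}$ meet with probability at least $p_0=p_0(d,M,\gamma_0)>0$. Almost surely on this event, for all rational $b>0$,*
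$$\limsup_{m\to\infty}m^{-1}\log_2S_m(b)=-d-2b-\sum_{i=1}^d(1-b\gamma_i)_+.\tag{2.1}$$

## 3 Estimation of $\gamma$

None of the estimators below uses $\sigma$ or $M$. Each takes a fixed default value when its definition does not apply.

### 3.1 Estimators from a short path

The right derivative of $\nu$ at $a$ is $\min(D,\#\{i\ge1:\gamma_i\le a\})$. Let $\tilde\nu$ be the observed limit in Theorem 2.1(a), let $\tilde D$ be its slope at infinity, and put $\tilde\kappa=\lceil\tilde D\rceil$. For $j\le\tilde\kappa$, define
$$\tilde\gamma_j=\inf\{a:\tilde\nu'(a+)>j-1\}.$$
Next form the plates with $\tilde\gamma_{\tilde\kappa}$ in place of $\gamma_\kappa$. For $j>\tilde\kappa$, define
$$\tilde\gamma_j=\sup\Big\{a\in\mathbb Q\cap(\tilde\gamma_{\tilde\kappa},1):\ \limsup_m m^{-1}\log_2N_{m,j-1}(a)\le\tilde\nu(\tilde\gamma_{\tilde\kappa})\Big\},$$
with $\sup\emptyset=\tilde\gamma_{\tilde\kappa}$. For every $T>0$, these estimators are functions of $(X_t)_{0\le t\le T}$. Theorem 2.1 immediately gives the following.

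**Theorem 3.1** *Under (A1), (A2) and (A4), almost surely $\tilde D=D$ and*
$$\min(\gamma_j,\sigma\gamma_\kappa)\le\tilde\gamma_j\le\gamma_j,\qquad j=1,\dots,d.$$
*In particular, $\tilde\gamma_j=\gamma_j$ a.s. whenever $\gamma_j\le\sigma\gamma_\kappa$.*

### 3.2 Estimators from a long path

Let $T\ge16$ and $n=\lfloor\sqrt T/2\rfloor$. Consider the pieces $(X_{ln+t})_{0\le t\le1}$ for $0\le l<2n$, and pair piece $2l$ with piece $2l+1$. The right side of (2.1) determines $\gamma$, through its changes of slope at the points $1/\gamma_i$. Let $\check\gamma_T$ be the vector read in this way from the first pair that meets.

For an estimator valid for every $\gamma_0$, take $\delta_T=n^{-1/(8d)}$ and $V_l=(X_{ln},X_{ln+\delta_T})\in\mathbb R^{2d}$. For $0\le j\le d$, put
$$\hat p(\varepsilon)=\frac1n\sum_{l=0}^{n-1}\mathbf 1\{\|V_{2l}-V_{2l+1}\|\le\varepsilon\},\qquad 
\hat\Sigma_j=\frac{\ln\sup_{\delta_T\le\varepsilon\le1}\varepsilon^{-d-j}\hat p(\varepsilon)}{\ln(1/\delta_T)},$$
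and let $\hat\gamma_T=(\hat\Sigma_j-\hat\Sigma_{j-1})_{1\le j\le d}$.

**Theorem 3.2** *Assume (A1)–(A4).*

*(a) If $\gamma_0<2$, then $P(\check\gamma_T\ne\gamma)\le Ce^{-c\sqrt T}$, where $c,C>0$ depend only on $d,M,\gamma_0$.*

*(b) For every $\gamma$, $P(\|\hat\gamma_T-\gamma\|>C/\ln T)\le Ce^{-cT^{1/4}}$, where $c,C>0$ depend only on $d,M$.*

**Remarks:**

- Both estimators depend on $T$ only through $n$. By the Borel–Cantelli lemma, almost surely $\check\gamma_T=\gamma$ for all large $T$ in case (a), and $\|\hat\gamma_T-\gamma\|=O(1/\ln T)$ in case (b).
- In particular, the law $P$ of $X$ determines $\gamma$. We write it $\gamma(P)$.

### 3.3 Lower bounds

Suppose that $\mathcal H=\{j\ge 1:\gamma_j>\sigma\gamma_\kappa\}$ is not empty. Let $\gamma^s$ be obtained by adding $s$ to every $\gamma_j$ with $j\in\mathcal H$. This changes neither $\kappa$ nor $\mathcal H$. Fix any $s_0\in(0,1-\gamma_d)$ and put
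$$\mathcal P^*=\bigcup_{0\le s\le s_0}\mathcal P(\gamma^s,\sigma,M).$$
Infima are over all estimators $\theta_T$ based on $(X_t)_{0\le t\le T}$.

**Theorem 3.3** *Let $j\in\mathcal H$, and let $M$ be large enough, depending on $\gamma,\sigma,s_0$.*

*(a) For every $T>0$, $\ \inf_{\theta_T}\sup_{P\in\mathcal P^*}P(\theta_T\ne\gamma_j(P))>0$.*

*(b) If $\gamma_0\ge2$, there is $c>0$ such that*
$$\liminf_{T\to\infty}\ \inf_{\theta_T}\sup_{P\in\mathcal P^*}P\Big(|\theta_T-\gamma_j(P)|\ge\frac c{\ln T}\Big)\ge\frac12.\tag{3.1}$$

**Example 3.1:** If $d\le2$, or if $\gamma=(0.2,0.3,0.9)$, then $\kappa=d$, and a short path gives every exponent under any bi-Lipschitz mixing. For $\gamma=(0.5,0.5,0.9)$, the last exponent is in the first regime if $\sigma\ge1.8$ and in the second otherwise. For $\gamma=(0.6,0.6,0.9)$, it is in the first regime if $\sigma\ge1.5$, and its minimax rate is $1/\ln T$ otherwise.

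The logarithmic bound also occurs without jumps.

**Theorem 3.4** *Suppose that $\gamma_1=\dots=\gamma_{d-1}=\lambda$, that $d-1>2\sigma+2/\lambda$ and that $\gamma_d>\sigma\lambda+1/2$. For $M$ large enough, (3.1) with $j=d$ remains true when $\mathcal P^*$ is restricted to Gaussian sources $Y$ with continuous paths and independent components.*

## 4 Discussion

### 4.1 Continuous and sampled observations

Blanke (2004) points out that a continuous record allows arbitrarily small lags, and hence better rates than a sampled one. In our first two regimes this gain goes as far as exact recovery. In the third there is no gain in rate: $\hat\gamma_T$ uses at most $2\sqrt T$ values of the process, and no estimator using the whole path has a better minimax rate.

The exact estimators need a noiseless record, and we make no claim about their numerical use. The thresholds are sharp for the class (A1)–(A4). For its subclasses of continuous or Gaussian sources, Theorems 3.1, 3.2 and 3.4 apply, but we do not determine the exact thresholds.

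### 4.2 Application to density estimation

Castellana and Leadbetter (1986) showed that irregular paths can give density estimators a variance of order $1/T$. Blanke and Bosq (2000) obtained intermediate rates depending on $\gamma_0$, and Blanke (2003) studied adaptation to this parameter. In the present model the relevant quantity is $D$, which a short path always determines.

Let $\mathcal P_r$ consist of the laws in $\mathcal P(\gamma,\sigma,M)$ whose marginal density $f$ has Hölder norm of order $r>0$ at most $M$. Let $K$ be a bounded, compactly supported kernel with integral $1$ and vanishing moments of orders $1,\dots,\lceil r\rceil-1$. Put
$$\hat f_T(x)=\frac1{T\tilde h^d}\int_0^TK\Big(\frac{x-X_t}{\tilde h}\Big)dt,\qquad\tilde h=T^{-1/(2r+d-\tilde D)} .$$

**Theorem 4.1** *Suppose that $\gamma_0>1$, that $D$ is not an integer and that $M$ is large enough. For every $x$ and all large $T$,*
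$$c\,T^{-\frac{2r}{2r+d-D}}\le\inf_{\theta_T}\sup_{\mathcal P_r}E(\theta_T-f(x))^2\le\sup_{\mathcal P_r}E(\hat f_T(x)-f(x))^2\le C\,T^{-\frac{2r}{2r+d-D}} .$$

The bound $f_{(X_0,X_u)}\le Cu^{-\gamma_0}$ alone leads to this rate with $d/\gamma_0$ in place of $D$. By convexity of $\Sigma$, we have $D>d/\gamma_0$ unless all the exponents are equal. For $\gamma=(0.2,0.3,0.9)$, the effective dimension falls from $6/7$ to $4/9$. Thus even the exact value of $\gamma_0$ does not give the best bandwidth.

For equal exponents $H$, the effective dimension is the familiar $d-1/H$. For diffusions, see Dalalyan and Reiß (2007) and Amorino and Gloter (2021). For fractional equations, see Remark 6 of Amorino et al. (2024).

## 5 Proofs

The constants $c,C>0$ may change from line to line and do not depend on $m$ or $T$. A factor $m^{O(1)}$ is at most $Cm^C$. For $0<u\le1$ and $0\le p\le d$,
$$\omega(u,\varepsilon)\le\varepsilon^pu^{-\Sigma(p)}.\tag{5.1}$$
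Equality holds for $p=j\geq1$, $\varepsilon=u^{\gamma_j}$, and for $p=0$, $\varepsilon=1$. Also $\omega(u,A\varepsilon)\le A^d\omega(u,\varepsilon)$ for $A\ge1$.

The preimage under $\Phi$ of a ball of radius $\varepsilon$ lies in a ball of radius $2M\varepsilon$. Hence, for all $u>0$,
$$P(\|X_{t+u}-x\|\le\varepsilon\mid\mathcal F_t)\le C\omega(u\wedge1,\varepsilon).\tag{5.2}$$
Taking $u=1$ shows that $X_0$, like $Y_0$, has a bounded density.

Given $m$ and a partition of time into intervals of length $\tau\le1$, call $t$ *good* if
$$|Y^{(i)}_t-Y^{(i)}_{t^*}|\le m^2\tau^{\gamma_i}\quad\text{for all }i,$$
where $t^*$ is the left end of the interval containing $t$. By (A1) and Markov's inequality,
$$P(t\text{ is not good})\le dM/m^2.\tag{5.3}$$

### 5.1 Proof of Theorem 2.1

Put $\delta=2^{-m}$, and let $\mu^Y_m$ be the normalized occupation measure of $Y$ on $[0,\delta]$. Fix a sequence of dyadic lengths $\tau\le\delta$. By (5.3), Markov's inequality and the Borel–Cantelli lemma, almost surely the good times fill at least $3/4$ of $[0,\delta]$ for all large $m$. With $\tau=\delta$, this gives
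$$\mu^Y_m(G_m)\ge3/4,\qquad G_m=\{y:|y_i-Y_0^{(i)}|\le m^2\delta^{\gamma_i}\text{ for all }i\}.\tag{5.4}$$
Moreover $G_m\subset[-m,m]^d$ for large $m$.

The next lemma is the usual moment argument of Kac and Khas'minskii.

**Lemma 5.1** *Let $\mathcal A_m$ be deterministic families of at most $2^{Cm}$ Borel sets, and let $\alpha<1$. Suppose that $P(Y_u\in A\mid\mathcal F_0)\le v_m(\delta/u)^\alpha$ for all $A\in\mathcal A_m$ and $0<u\le\delta$. Then almost surely, for large $m$, $\mu^Y_m(A)\le m^2v_m$ for all $A\in\mathcal A_m$.*

*Proof.* Order the times in the $k$-th moment and condition successively. This gives
$$E\mu^Y_m(A)^k\le k!\,(v_m/(1-\alpha))^k .$$
Hence $P(\mu^Y_m(A)>m^2v_m)\le2e^{-(1-\alpha)m^2/2}$, which is summable over $A$ and $m$. ∎

#### 5.1.1 Proof of part (a)

By monotonicity in $a$ and continuity of $\nu$, it suffices to treat a fixed $a$. Put $\eta=\delta^a$.

Let $p<D$, so that $\Sigma(p)<1$. By (A2) and (5.1), Lemma 5.1 applies to the cubes of the grid of mesh $\eta$ which meet $[-m,m]^d$, with $v_m=C\eta^p\delta^{-\Sigma(p)}$. The preimage of a ball of radius $\eta$ meets at most $C$ such cubes. By (5.4), the preimages of the balls of an admissible cover carry mass at least $1/4$ inside $G_m$. So $N_m(a)\ge c/(m^2v_m)$. Optimizing over $p<D$ gives the lower bound $\nu(a)$.

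Conversely, $G_m$ is covered by $m^{O(1)}\delta^{-\sum_i(a-\gamma_i)_+}$ cubes of side $\eta/(2M)$, and the image of each fits in one ball. This gives the upper bound when $a\le\gamma_\kappa$ or $D=d$, since then $\nu(a)=\sum_i(a-\gamma_i)_+$.

In the remaining case, $\nu(a)=aD-1$. Take $\tau=2^{-\lceil am/\gamma_\kappa\rceil}$, so that $\tau^{\gamma_\kappa}$ is of order $\eta$. The values of $Y$ at good times are covered by
$$m^{O(1)}\frac\delta\tau\prod_{i<\kappa}\frac{\tau^{\gamma_i}}\eta\le m^{O(1)}\delta\,\eta^{-D}$$
such cubes, by (1.1). This proves (a).

#### 5.1.2 Proof of part (b)

Put $\varepsilon=\delta^{\gamma_\kappa}$, $\eta=\delta^a$ and
$$w_m=\delta^{\nu(\gamma_\kappa)}=\varepsilon^{\kappa-1}\delta^{-\Sigma(\kappa-1)}.$$

*Case $a<\min(\gamma_j,\sigma\gamma_\kappa)$.* Let $\sigma^*=\min(\sigma,1/\gamma_\kappa)$. Then $\gamma_\kappa<a<\sigma^*\gamma_\kappa$, so $\sigma^*>1$. Cut the first $j-1$ sides of $G_m$ into lengths at most $\varepsilon$, obtaining at most $m^{O(1)}/w_m$ pieces. A piece with centre $y$ lies within $m^2\delta^{\gamma_j}$ of $y+[-\varepsilon,\varepsilon]^{j-1}\times\{0\}$.

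Let $Q$ be the Taylor polynomial at $0$, of degree $\lceil\sigma^*\rceil-1$, of $z\mapsto\Phi(y+(z,0))$. Its coefficients are bounded by $C(1+\|X_0\|)$. Its linear part is $M$-bi-Lipschitz, and its higher terms have Lipschitz constant $O(\varepsilon)$ on the cube. For large $m$, a close rational approximation of $Q$ therefore belongs to $\mathcal Q_{m,j-1}$. The image of the piece under $\Phi$ lies within
$$Mm^2\delta^{\gamma_j}+C\varepsilon^{\sigma^*}=o(\eta)$$
of the image of the cube under $Q$. Hence $N_{m,j-1}(a)\le m^{O(1)}/w_m$.

*Case $a>\gamma_j$.* By discretizing the coefficients, choose a subfamily of $\mathcal Q_{m,j-1}$ with at most $2^{Cm}$ elements which is $\eta$-dense for the uniform norm on the cube. Let $\mathcal A_m$ consist of the sets $A=G\cap\Phi^{-1}(\Pi)$, where:

- $\Pi$ is the plate of thickness $2\eta$ of a polynomial $Q$ in this subfamily;
- $G$ is a box with half-sides $2m^2\delta^{\gamma_i}$ and centre in $\delta\mathbb Z^d\cap[-m,m]^d$.

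For large $m$, the part of $G_m$ mapped into any given plate of thickness $\eta$ lies in a member of $\mathcal A_m$.

Fix $A\in\mathcal A_m$. Its diameter is at most $Cm\varepsilon$, so (5.1) with $p=\kappa-1$ gives
$$P(Y_u\in A\mid\mathcal F_0)\le m^{O(1)}w_m(\delta/u)^{\Sigma(\kappa-1)}.\tag{5.5}$$

For a second bound, put $\ell_i=\min(\varepsilon,\delta^{\gamma_i})$. These lengths are nonincreasing, and $\ell_j=\delta^{\gamma_j}>\eta$. The set $A$ lies in a box with sides $m^{O(1)}\ell_i$. It is thus covered by $m^{O(1)}\prod_{i<j}(\ell_i/\ell_j)$ cubes of side $\ell_j$.

Fix one such cube. The parameters $z$ for which $Q(z)$ is within $2\eta$ of its image under $\Phi$ form a subset of $\mathbb R^{j-1}$ of diameter at most $Cm\ell_j$. Split this subset into $m^{O(1)}(\ell_j/\eta)^{j-1}$ parts of diameter at most $\eta/m$. Each part accounts for a subset of $A$ of diameter at most $5M\eta$.

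Altogether, $A$ is covered by $m^{O(1)}\prod_{i<j}(\ell_i/\eta)$ balls of radius $\eta$. Since $\prod_{i<j}\ell_i=w_m\delta^{\Sigma(j-1)}$, inequality (5.1) with $p=j$ gives
$$P(Y_u\in A\mid\mathcal F_0)\le m^{O(1)}w_m\,\delta^{a-\gamma_j}(\delta/u)^{\Sigma(j)}.\tag{5.6}$$

Choose $\vartheta\in(0,1)$ with $(1-\vartheta)\Sigma(\kappa-1)+\vartheta\Sigma(j)<1$. By the geometric mean of (5.5) and (5.6) with weights $1-\vartheta$ and $\vartheta$, Lemma 5.1 applies with $v_m=m^{O(1)}w_m\delta^{\vartheta(a-\gamma_j)}$. By (5.4), $N_{m,j-1}(a)\ge1/(4m^2v_m)$ for large $m$. Therefore
$$\liminf_m m^{-1}\log_2N_{m,j-1}(a)\ge\nu(\gamma_\kappa)+\vartheta(a-\gamma_j).\qquad∎$$

### 5.2 Proof of Theorem 2.2

Write $X=\Phi(Y)$, $X'=\Phi(Y')$, $\varepsilon=2^{-m}$ and $\delta=2^{-\lceil bm\rceil}$. Let $u=\max(|s-s'|,|t-t'|)$. Apply (5.2) to the path with the larger time lag, conditionally on the other path. The probability that both $(s,t)$ and $(s',t')$ belong to $R_m$ is then at most $C\varepsilon^d\omega(u,\varepsilon)$.

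For $u\le\delta$ we have $\omega(u,\varepsilon)\le(\delta/u)^{\gamma_0}\omega(\delta,\varepsilon)$. Since $\gamma_0<2$,
$$ES_m(b)\le C\varepsilon^d\int_0^\delta u\,\omega(u,\varepsilon)\,du\le C\varepsilon^d\delta^2\omega(\delta,\varepsilon).\tag{5.7}$$
The same computation with $\delta=1$ gives $E|R_m|^2\le C\varepsilon^{2d}$.

Half of the law of $Y_0$ is carried by $C\varepsilon^{-d}$ grid cubes of side $\varepsilon/M$. By the Cauchy–Schwarz inequality, two independent copies fall in the same cube with probability at least $c\varepsilon^d$. Thus $E|R_m|\ge c\varepsilon^d$. The Paley–Zygmund inequality gives $P(|R_m|\ge c\varepsilon^d/2)\ge p_0$ for every $m$. These events occur infinitely often with probability at least $p_0$, which proves the first assertion.

By (5.7) and the Borel–Cantelli lemma, $S_m(b)\le m^2\varepsilon^d\delta^2\omega(\delta,\varepsilon)$ for large $m$. This is the upper bound in (2.1).

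For the lower bound, define good times for each path with $\tau=\delta$. Let $R^*_m$ be the part of $R_m$ where both times are good. By independence, (5.3) and the bounded marginal density,
$$E|R_m\setminus R_m^*|\le C\varepsilon^d/m^2 .$$
Hence $\varepsilon^{-d}|R_m\setminus R^*_m|\to0$ almost surely.

If $R_m^*$ intersects $I\times J$, the left ends $s^*,t^*$ of these intervals satisfy
$$|Y^{(i)}_{s^*}-Y'^{(i)}_{t^*}|\le2m^2\delta^{\gamma_i}+M\varepsilon\quad\text{for all }i.$$
This has probability at most $Cm^{2d}\varepsilon^d/\omega(\delta,\varepsilon)$. So almost surely, for large $m$, the set $R^*_m$ intersects at most $m^{2d+2}\delta^{-2}\varepsilon^d/\omega(\delta,\varepsilon)$ squares. By the Cauchy–Schwarz inequality,
$$S_m(b)\ge m^{-2d-2}\,(\varepsilon^{-d}|R_m^*|)^2\,\varepsilon^d\delta^2\omega(\delta,\varepsilon).$$
If the paths meet, $\varepsilon^{-d}|R^*_m|$ stays away from $0$ along a subsequence, and (2.1) follows. ∎

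### 5.3 Proof of Theorem 3.2

The joint law of $2n$ pieces separated by gaps $n-1$ is within total variation distance $2n\beta(n-1)$ of the product law (Berbee, 1979). At a cost $Ce^{-cn}$, we may therefore assume that the pieces are independent. Part (a) then follows from Theorem 2.2, since the probability that no pair meets is at most $(1-p_0)^n$.

For (b), write $\delta=\delta_T$ and $p(\varepsilon)=E\hat p(\varepsilon)$. We claim that
$$c\,\varepsilon^d\omega(\delta,\varepsilon)\le p(\varepsilon)\le C\varepsilon^d\omega(\delta,\varepsilon),\qquad 0<\varepsilon\le1.\tag{5.8}$$
The upper bound follows from (5.2). For the lower bound, (A1) shows that $(Y_0,Y_\delta)$ lies with probability at least $1/2$ in
$$\{(y,y'):\|y\|\le C,\ |y'_i-y_i|\le C\delta^{\gamma_i}\text{ for all }i\}.$$
This set meets at most $C\varepsilon^{-d}/\omega(\delta,\varepsilon)$ grid cubes of side $\varepsilon/M$. The Cauchy–Schwarz inequality gives the claim.

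In particular, $p(\varepsilon)\ge c\delta^{2d}=cn^{-1/4}$ on $[\delta,1]$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $P(\sup|\hat p-p|>x)\le2e^{-2nx^2}$. So $p/2\le\hat p\le2p$ on $[\delta,1]$, except with probability $2e^{-c\sqrt n}$.

By (5.1) and its equality cases,
$$\sup_{\delta\le\varepsilon\le1}\varepsilon^{-j}\omega(\delta,\varepsilon)=\delta^{-\Sigma(j)} .$$
With (5.8), this gives $|\hat\Sigma_j-\Sigma(j)|\le C/\ln(1/\delta)$ for all $j$. All the constants depend only on $d$ and $M$. ∎

### 5.4 Proof of Theorem 3.3

#### 5.4.1 Stationary processes made of blocks

Call a measurable process $(\xi_t)_{0\le t<1}$ a *$\gamma$-block* if $\|\xi_t\|\le C$ and
$$\int_0^{1-u}E|\xi^{(i)}_{t+u}-\xi^{(i)}_t|\,dt\le Cu^{\gamma_i},\tag{5.9}$$
$$P(\|\xi_t-y\|\le\varepsilon)\le C\varepsilon^d,\qquad P(\|\xi_{t+u}-y\|\le\varepsilon\mid\xi_v,v\le t)\le C\omega(u,\varepsilon).\tag{5.10}$$
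Concatenating independent copies of $\xi$ and shifting time by a uniform variable gives a stationary process. On each gap of an independent unit-rate Poisson process, use an independent copy of that stationary process. Denote the result, again stationary, by $Y[\xi]$.

The process $Y[\xi]$ satisfies (A1)–(A3), with $M$ depending only on $C$:

- The times $0$ and $u$ belong to different blocks with probability at most $2u$. With (5.9), this gives (A1).
- Conditionally on the Poisson points and the shifts, (A2) follows from (5.10).
- Replace the copy used on the gap containing $0$ by a new one. The future becomes independent of the past, and it is unchanged after the first positive Poisson point. Thus $\beta(u)\le e^{-u}$.

Let $\mathcal N$ be the number of blocks used on $[0,T]$. It is at most $T+2$ plus twice the number of Poisson points in $[0,T]$. So $E\mathcal N^2\le CT^2$ for $T\ge1$.

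#### 5.4.2 A block whose position encodes time

Assume $\gamma_0\ge1$, so that $\Sigma(\kappa)\ge1$. This holds when $\mathcal H\neq\emptyset$, because then $\kappa<d$. For a binary sequence $e$, put
$$\pi(e)=\sum_{n\ge1}e_n2^{-n}(1+1/n)\in[0,2].$$
We use three properties of $\pi$.

1. If $e$ and $e'$ have the same first $n$ digits, then $|\pi(e)-\pi(e')|\le2^{1-n}$.
2. Otherwise, $|\pi(e)-\pi(e')|\ge2^{-n}/(n(n+1))$.
3. In all cases, $|\pi(e)-\pi(e')|\ge|\sum_n(e_n-e'_n)2^{-n}|$.

The first is clear. The other two follow from $2^{-n}/n-\sum_{l>n}2^{-l}/l\ge2^{-n}/(n(n+1))$, applied at the first differing digit.

Put
$$n_i(m)=\lfloor\gamma_im\rfloor,\qquad L(m)=\Big\lfloor\frac1{\Sigma(\kappa)}\sum_{i\le\kappa}n_i(m)\Big\rfloor,\qquad\Delta_m=\sum_{i\le\kappa}\big(n_i(m)-n_i(m-1)\big).$$
Then $m-d-1\le L(m)\le m$ and $0\le L(m)-L(m-1)\le\Delta_m$. An *$m$-interval* is a half-open dyadic subinterval of $[0,1)$ of length $2^{-L(m)}$.

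Each $m$-interval receives $n_i(m)$ digits in coordinate $i$, extending those of its parent $(m-1)$-interval. For the first $\kappa$ coordinates together, the new digits are given by a uniformly random injection from the children of the parent into $\{0,1\}^{\Delta_m}$. For the other coordinates, they are independent fair bits. All these choices are independent. Let $B^{(i)}_t$ be the image under $\pi$ of the digits received by $t$ in coordinate $i$.

By construction, *distinct $m$-intervals receive distinct tuples of digits in the first $\kappa$ coordinates.*

We check that $B$ is a $\gamma$-block. On an $m$-interval, $B^{(i)}$ oscillates by at most $4\cdot2^{-m\gamma_i}$. The set of $t$ for which $t$ and $t+u$ lie in different $m$-intervals has measure at most $\min(1,2^mu)$. So the integral in (5.9) is at most
$$C\sum_m2^{-m\gamma_i}\min(1,2^mu)\le Cu^{\gamma_i}.$$

For (5.10), take the least $m$ with $2^{-L(m)}\le u$, so that $2^m\le C/u$. The $m$-interval containing $t+u$ is disjoint from $[0,t]$. Hence the digits of $B_{t+u}$ assigned after level $m$ are independent fair bits, independent of its earlier digits and of $(B_v,v\le t)$. By property 3, the conditional probability in (5.10) is at most
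$$\prod_i\min(1,2^{n_i(m)+1}\varepsilon)\le C\omega(u,\varepsilon).\tag{5.11}$$
The same argument with $m=0$ gives the marginal bound.

#### 5.4.3 The two hypotheses

Take a large integer $k$ and $s=1/k\le s_0$. From here to the end of this proof, $B$ and the $n_i(m)$ are built with $\gamma^s$. The block constants are uniform in $s\le s_0$.

*First hypothesis.* Let $I_m(t)$ be the $m$-interval containing $t$, and let the $U^{(i)}_{m,I}$ be independent uniform variables on $[0,1]$, independent of $B$. Put
$$\xi^{(i)}_t=B^{(i)}_t+\mathbf 1_{\{i\in\mathcal H\}}\sum_{m>k}2^{-m\gamma_i}U^{(i)}_{m,I_m(t)}.\tag{5.12}$$
This is a $\gamma$-block, with constants independent of $k$. Indeed, $\xi^{(i)}$ oscillates by at most $C2^{-m\gamma_i}$ on $m$-intervals, which gives (5.9).

For (5.10), choose $m$ as before. If $m\le k$, then $2^{n_i(m)}\le2\cdot2^{m\gamma_i}$, and (5.11) applies conditionally on the $U$'s. If $m>k$, use for each $i\in\mathcal H$ the term of level $m+1$ in (5.12) instead of the digits. It is independent of the past and of the other terms, and contributes a factor $\min(1,2\varepsilon2^{(m+1)\gamma_i})$.

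So the law $P_0$ of $Y[\xi]$ belongs to $\mathcal P(\gamma,\sigma,M)$, with $\Phi$ the identity.

*Second hypothesis.* An *$m$-cell* is a subset of $\pi(\{0,1\}^{\mathbb N})^d$ obtained by prescribing the first $n_{i\wedge\kappa}(m)$ digits of each coordinate $i$. On an $m$-interval, $B$ stays in one $m$-cell, and distinct $m$-intervals give distinct cells.

By property 2, distinct $m$-cells are at distance at least $\rho_m=2^{-m\gamma_\kappa}/(m+1)^2$. For each $m$-cell $\Gamma$, mollify the indicator of its $\rho_m/4$-neighbourhood at scale $\rho_m/5$. For fixed $m$, the resulting functions $\chi_{m,\Gamma}$ have disjoint supports, equal $1$ on $\Gamma$, and have derivatives of order $l$ bounded by $C_l\rho_m^{-l}$. For coefficients $\zeta$ in $[0,1]$, put
$$\Phi^{(i)}_\zeta(y)=y_i+\mathbf 1_{\{i\in\mathcal H\}}\sum_{m>k}2^{-m\gamma_i}\sum_\Gamma\zeta^{(i)}_{m,\Gamma}\,\chi_{m,\Gamma}(y).$$
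The Hölder norm of order $\sigma$ of $\Phi_\zeta-\mathrm{id}$ is at most
$$C\sum_{i\in\mathcal H}\sum_{m>k}2^{-m(\gamma_i-\sigma\gamma_\kappa)}(m+1)^{2\sigma}.$$
By the definition of $\mathcal H$, this tends to $0$ as $k\to\infty$. For large $k$, the law $P_\zeta$ of $\Phi_\zeta(Y[B])$ thus belongs to $\mathcal P(\gamma^s,\sigma,M)$ for every $\zeta$. Let $\bar P$ be the mixture of these laws over independent uniform coefficients.

#### 5.4.4 Comparison of the hypotheses

Use the same Poisson points, shifts and copies of $B$ under both hypotheses, and condition on them. Let $\mathcal E$ be the event that no two of the $\mathcal N$ copies of $B$ visit a common $k$-cell.

On $\mathcal E$, for each $m>k$, all the $m$-intervals of all these copies occupy distinct $m$-cells. The coefficients $\zeta$ which they use are therefore independent and uniform, exactly like the variables $U$ in (5.12). The two conditional laws of the observation coincide. Hence $P_0$ and $\bar P$, restricted to $[0,T]$, are at total variation distance at most $1-P(\mathcal E)$. Their $j$-th exponents differ by $1/k$, so every estimator satisfies
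$$\sup_{P\in\mathcal P^*}P\Big(|\theta_T-\gamma_j(P)|\ge\frac1{2k}\Big)\ge\frac{P(\mathcal E)}2.\tag{5.13}$$

For (a), take $k$ so large that $2^{n_\kappa(k)}\ge T+2$. Recall that $d>\kappa$, so the digits of coordinate $d$ are independent bits. With positive probability, $\mathcal N\le T+2$ and the first $n_\kappa(k)$ digits of coordinate $d$ form a constant word on each copy, different for different copies. So $P(\mathcal E)>0$.

For (b), suppose first that $\gamma_0>2$. Put $l=\lfloor\gamma_\kappa k\rfloor$. Then $n_i(l)\le n_{i\wedge\kappa}(k)$ for all $i$. If two copies share a $k$-cell, they therefore have $l$-intervals with the same digits in all $d$ coordinates. For two given intervals this has probability at most $2^{d-l\gamma_0}$. Each copy has at most $2^l$ such intervals, so
$$1-P(\mathcal E)\le CT^22^{-l(\gamma_0-2)}.$$
This tends to $0$ for $k=\lceil A\ln T\rceil$ with $A$ large, and (5.13) gives (3.1). If $\gamma_0=2$, apply this result to $\gamma^{s_0/2}$, with $s_0/2$ in place of $s_0$. ∎

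### 5.5 Proof of Theorem 3.4

By the assumptions, we can choose $\sigma'>\sigma$, $0<\lambda'<\lambda$ and $p$ such that
$$2\sigma'+2/\lambda'<p<\min\{d-1,\ (1+2\gamma_d)/\lambda\}.\tag{5.14}$$

*The sources.* Let $Z^{a,\rho}$ be the Brownian moving average with kernel $v^{a-1/2}(1-v/\rho)$ on $(0,\rho]$. By Example 2.1 and scaling, its increments at lag $u$ have variance at most $C(u\wedge\rho)^{2a}$, and its innovations have variance at least $c(u\wedge\rho)^{2a}$. The constants are locally uniform in $a\in(0,1)$.

Let $\rho=T^{-A}$, with $A$ to be chosen, and $s=1/\ln(1/\rho)$. Take three independent processes: a vector $W$ of $d-1$ independent copies of $Z^{\lambda,1}$, a copy $V$ of $Z^{\gamma_d+s,1}$, and a copy $Z$ of $Z^{\gamma_d,\rho}$.

Then $(W,V)$ satisfies (A1)–(A3) with exponents $\gamma^s$, and $(W,V+Z)$ satisfies them with exponents $\gamma$, uniformly for large $T$. For (A2) in the second case, use the innovation of $Z$ when $u\le\rho$. When $u\geq\rho$, use that of $V$ and $u^s\ge e^{-1}$.

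*The maps.* Let $\chi\ge0$ be smooth, supported in $[-1,1]^{d-1}$, with integer translates summing to $1$. Put $\chi_{n,z}=\chi(2^n\cdot-z)$ and
$$g_\zeta=\sum_{n\ge0}2^{-n\sigma'}\sum_{z,z'\in\mathbb Z^{d-1}}\zeta_{n,z,z'}\,\chi_{n,z}\,\chi_{n-1,z'},\qquad\Phi_\zeta(w,v)=(w,v+g_\zeta(w)).$$
Draw the coefficients independently, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Since $\sigma'>\sigma$, every $\Phi_\zeta$ satisfies (A4) with a fixed $M$.

The square root of this density has a square-integrable derivative, and squared Hellinger distance is subadditive on products. Hence, for a fixed sequence $b$, the laws of $\zeta$ and $\zeta+b$ are at total variation distance at most $C\|b\|_{\ell^2}$.

We shall construct $b=b(W,Z)$ such that $\|b\|_{\ell^2}\to0$ in probability and, with probability tending to one,
$$Z_t=g_b(W_t),\qquad0\le t\le T.\tag{5.15}$$
Then $\Phi_\zeta(W,V+Z)=\Phi_{\zeta+b}(W,V)$ on $[0,T]$. Conditioning on $(W,V,Z)$ shows that the total variation distance between the two mixture laws tends to $0$. As $s=1/(A\ln T)$, this gives (3.1).

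*Construction of $b$.* By Kolmogorov's criterion and a union bound, with probability tending to one,
$$\|W_t-W_{t'}\|\le T|t-t'|^{\lambda'}\quad\text{for all }t,t'\in[0,T]\text{ with }|t-t'|\le1 .$$
We work on this event. Suppose that $n\ge0$ and that $\chi_{n,z}$ is not identically zero on $W([0,T])$. Then $\{t\in[0,T]:\|2^nW_t-z\|\le2\}$ has measure at least $\tau_n=(2^{-n}/T)^{1/\lambda'}$. Let $\bar Z_{n,z}$ be the average of $Z$ over this set, and let $\bar Z_{-1,z}=0$. Put
$$b_{n,z,z'}=2^{n\sigma'}(\bar Z_{n,z}-\bar Z_{n-1,z'})$$
if $\chi_{n,z}\chi_{n-1,z'}$ is not identically zero on $W([0,T])$, and $b_{n,z,z'}=0$ otherwise. The series for $g_b(W_t)$ telescopes, with partial sums $F_n(t)=\sum_z\bar Z_{n,z}\chi_{n,z}(W_t)$.

Let
$$J_n=\iint_{[0,T]^2}(Z_t-Z_{t'})^2\,\mathbf 1\{\|W_t-W_{t'}\|\le9\cdot2^{-n}\}\,dt\,dt' .$$
At each level, the averaging sets have bounded overlap. Jensen's inequality therefore gives $\int_0^T(F_n(t)-Z_t)^2dt\le J_n/\tau_n$ and $\|b\|^2_{\ell^2}\le C\,\Xi$, where
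$$\Xi=\frac1{\tau_0}\int_0^TZ_t^2\,dt+\sum_{n\ge1}\frac{4^{n\sigma'}J_n}{\tau_n^2}.$$
If $\Xi<\infty$, then $F_n$ tends to $Z$ in $L^2$ and to $g_b(W)$ uniformly. By continuity, (5.15) holds.

Finally, by independence of $W$ and $Z$, and since $p<d-1$ and $1<p\lambda<1+2\gamma_d$,
$$EJ_n\le CT\int_0^T(u\wedge\rho)^{2\gamma_d}\,2^{-np}(u\wedge1)^{-p\lambda}\,du\le CT^2\,2^{-np}\rho^{1+2\gamma_d-p\lambda}.$$
By (5.14), $E\,\Xi\le CT^{2+2/\lambda'}\rho^{1+2\gamma_d-p\lambda}$. This tends to $0$ if $A$ is large enough. ∎

### 5.6 Proof of Theorem 4.1

The assumptions give $\Sigma(\kappa-1)<1<\Sigma(\kappa)$ and $D<d$. Put $h=T^{-1/(2r+d-D)}$.

#### 5.6.1 Upper bound

By Theorem 3.1, $\tilde h=h$ almost surely. The bias is $O(h^r)$. The covariance at lag $u$ of $h^{-d}K((x-X_t)/h)$ is bounded in absolute value by $Ch^{-d}\omega(u\wedge1,h)$, by (5.2), and also by $Ch^{-2d}\beta(u)$. The lags $u\ge1$ thus contribute $O(\ln(1/h))$ to its integral.

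With $\tau=h^{1/\gamma_\kappa}$, relations (5.1) and (1.1) give
$$\int_0^1\omega(u,h)\,du\le h^{\kappa-1}\int_0^\tau u^{-\Sigma(\kappa-1)}du+h^\kappa\int_\tau^\infty u^{-\Sigma(\kappa)}du\le Ch^D .$$
The variance is therefore at most $Ch^{D-d}/T=Ch^{2r}$.

#### 5.6.2 Lower bound

By translating $\Phi$, we may take $x=0$. Let $B$ be the $\gamma$-block of Section 5.4.2. Let $V$ be an independent vector with a smooth, compactly supported density $\psi$, equal to $c_0>0$ on $[-2,2]^d$. Then $\xi=V+B$ is a $\gamma$-block.

Put $m=\lceil\gamma_\kappa^{-1}\log_2(1/h)\rceil$ and $\ell_i=2^{-m\gamma_{i\wedge\kappa}}\ge ch$. Fix a smooth function $\phi_0$ with $\mathbf 1_{[-4,4]}\le\phi_0\le\mathbf 1_{[-5,5]}$, and define
$$\phi(y)=2^m\prod_i\phi_0(y_i/\ell_i),\qquad\Lambda_t(y)=\int_0^1\phi(y+B_v-B_t)\,dv,\qquad\Lambda=\int_0^1\phi(\xi_v)\,dv .$$

By property 3 of $\pi$, a box with sides $10\ell_i$ is compatible with at most $C$ tuples of level-$m$ digits in the first $\kappa$ coordinates. Each tuple belongs to at most one $m$-interval. So $B$ spends time at most $C2^{-m}$ in any such box. It follows that $0\le\Lambda\le C$, and that the derivatives of order $l$ of $\Lambda_t$ are bounded by $C_lh^{-l}$.

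The $m$-interval containing $t$ alone gives $\Lambda_t(0)\ge1$. Also, by (1.1),
$$E\Lambda\le C2^m\prod_i\ell_i\le Ch^{d-D}\to0 .$$

Define a second block $\xi'$ by multiplying the law of $\xi$ by $1+h^r(\Lambda-E\Lambda)$. For large $T$ this factor lies in $[1/2,2]$. So $\xi'$ is a $\gamma$-block, with constants multiplied by at most $4$. Since $\Lambda=\Lambda_t(\xi_t)$, the marginal densities of $Y[\xi]$ and $Y[\xi']$ are
$$f_0(y)=\int_0^1E\,\psi(y-B_t)\,dt,\qquad f_1(y)=f_0(y)+h^r\int_0^1E\big[\psi(y-B_t)(\Lambda_t(y)-E\Lambda)\big]dt .$$
Both have bounded Hölder norm of order $r$, and $f_1(0)-f_0(0)\ge c_0h^r/2$ for large $T$.

The Kullback–Leibler divergence of $\xi'$ from $\xi$ is at most $h^{2r}E\Lambda^2\le Ch^{2r+d-D}=C/T$. The divergence between the two observations is thus at most $C\,E\mathcal N/T\le C$. Every test between two laws with divergence at most $C$ has maximal error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). The minimax risk is therefore at least $ch^{2r}$. ∎
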